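# Sharp Smoothness Thresholds for the Manifold of Pareto Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Hillermeier, the Pareto candidates of a multiobjective problem form a manifold wherever a rank condition holds. We consider $k\ge2$ objectives of class $C^2$ on a $d$-dimensional feasible set given by regular $C^2$ equality constraints. We prove that the rank condition at a candidate is equivalent to the candidate set being a topological $(k-1)$-manifold near that point for all $C^2$-close objectives. We then determine how smooth the data must be for the condition to hold everywhere after almost every perturbation. Put $s=\min\{k,2d-k\}$. If $s\le1$, class $C^2$ is enough. If $s\ge2$, class $C^{s,1}$ suffices for linear perturbations, and class $C^{2,\theta}$ with $\theta>(s-1)/(s+1)$ suffices for quadratic ones. Neither exponent can be lowered. In particular, for $0<\theta<(s-1)/(s+1)$, there is an open set of $C^{2,\theta}$ objectives whose candidate sets are not topological manifolds. The class $C^{2,\theta}$ with $\theta=(s-1)/(s+1)$ is left undecided.

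**Key Words.** Multiobjective optimization, Pareto candidates, rank condition, generic perturbations, Hölder classes.

## 1. Introduction

When several objectives compete, one is usually interested in the whole range of best compromises. The homotopy method of Hillermeier (Ref. 1) explores this range for the problem

$$
\text{(MOP)}\qquad \min_{x\in R} f(x),\qquad R:=\{x\in\mathbb R^n\mid h(x)=0\},
$$

where $f:\mathbb R^n\to\mathbb R^k$ and $h:\mathbb R^n\to\mathbb R^m$. Throughout, $k\ge2$, $d:=n-m\ge1$, both mappings are at least $C^2$, and $h'(x)$ has rank $m$ at every $x\in R$. Inequality constraints are not considered.

**Definition 1.1.** A point $x^*\in R$ is Pareto optimal if no $x\in R$ satisfies $f_i(x)\le f_i(x^*)$ for all $i$ with at least one strict inequality.

According to Kuhn and Tucker (Ref. 2), such a point, together with multipliers $\lambda$ and weights $\alpha_i\geq0$, is a zero of

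$$
F(x,\lambda,\alpha):=\Big(f'(x)^T\alpha+h'(x)^T\lambda,\ \ h(x),\ \ \sum_i\alpha_i-1\Big).
$$

**Definition 1.2.** The set $M(f)$ of Pareto candidates consists of the zeros of $F$ with all $\alpha_i>0$. A candidate $p$ meets the *rank condition* if $\operatorname{rank}F'(p)=n+m+1$.

Ref. 1 characterizes the rank condition and shows that it makes $M(f)$ a $(k-1)$-dimensional manifold near $p$. Two questions remain. First, the equivalence proved there concerns the rank of $F'$, and $M(f)$ may be a manifold although the rank is deficient everywhere (Example 4.1). In what sense is the condition necessary? Second, a failure of the condition is regarded there as nongeneric. For which data is this justified?

Smale and de Melo (Refs. 3–4) studied Pareto sets of generic $C^\infty$ mappings. Kojima and Hirabayashi (Ref. 5) proved a manifold theorem for parametric programs with inequalities under a regular value hypothesis. Later work treats the boundary of the Pareto critical set (Ref. 6) and strongly convex problems (Ref. 7), for which the rank condition is automatic.

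The closest results for data of finite smoothness are transversality theorems. To compare them with ours, put

$$
s:=\min\{k,\,2d-k\},\qquad \theta_s:=\frac{s-1}{s+1}\quad(s\ge2).\tag{1}
$$

For $s\geq2$, the theorems of Ichiki (Refs. 8–9) yield the rank condition for almost every linear perturbation of $C^{s+1}$ data. The jet transversality theorem of Hunt, Sauer, and Yorke (Ref. 10) yields it for almost every quadratic perturbation of $C^3$ data. Neither covers the class $C^2$ of Ref. 1, and neither decides whether the additional smoothness is needed.

In this paper, we show that the rank condition holds exactly when the manifold property survives all $C^2$-small perturbations of the objectives. We also find the smoothness thresholds for generic validity. Here, $C^{j,\theta}$ means that the derivatives of order $j$ are locally Hölder continuous with exponent $\theta$. For $s\ge2$, the outcome is as follows.

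| Perturbations | Almost all give the rank condition everywhere | For some problem, no small one gives a topological manifold |
|---|---|---|
| linear | $C^{s,1}$ | $C^{s,\theta}$, every $0<\theta<1$ |
| quadratic | $C^{2,\theta}$, every $\theta>\theta_s$ | $C^{2,\theta}$, every $0<\theta<\theta_s$ |

The last counterexample withstands every perturbation of small $C^{2,\theta}$ norm, polynomial or not. The positive entry of the first row is a modest gain over Ref. 8 and rests on a theorem of Bates (Ref. 11). The other three entries are, to our knowledge, new. At $\theta=\theta_s$, we obtain the positive statement only if the second derivatives have modulus of continuity $o(\delta^{\theta_s})$.

Section 2 proves the equivalence and the positive results. Section 3 constructs the counterexamples, and Section 4 illustrates the theorems.

## 2. Regularity of the Candidate Set

**2.1. Reduction to Local Coordinates.** Our starting point is the following result; see Ref. 1, Theorems 2.2 and 2.3.

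**Theorem 2.1.** Let $p=(x,\lambda,\alpha)\in M(f)$ and $L:=\alpha^Tf+\lambda^Th$. The rank condition fails at $p$ if and only if there is a vector $u\ne0$ with $h'(x)u=0$ and $f'(x)u=0$ such that $\nabla^2L(x)u$ is orthogonal to the kernel of $h'(x)$. If the condition holds, $M(f)$ is a $(k-1)$-dimensional $C^1$-manifold near $p$.

After a renumbering of the variables, $R$ is locally a graph $\psi(\xi)=(\xi,\bar\psi(\xi))$ over an open set $D\subset\mathbb R^d$, and $\bar\psi$ is as smooth as $h$. Countably many such charts cover $R$. Put $\varphi:=f\circ\psi$ and $\varphi''_\alpha:=\sum_i\alpha_i\varphi_i''$.

On $M(f)$, the multiplier $\lambda$ is a continuous function of $(x,\alpha)$. Hence, the part of $M(f)$ lying over the chart is homeomorphic to

$$
\Big\{(\xi,\alpha)\ \Big|\ \alpha^T\varphi'(\xi)=0,\ \sum_i\alpha_i=1,\ \alpha_i>0\Big\}.\tag{2}
$$

At a point of this set, $\varphi''_\alpha=\psi'^T(\nabla^2L)\psi'$. Thus, the rank condition fails if and only if some $u\neq0$ satisfies

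$$
\alpha^T\varphi'(\xi)=0,\qquad \varphi'(\xi)u=0,\qquad \varphi''_\alpha(\xi)u=0.\tag{3}
$$

We then call $(\xi,\alpha,u)$ a *singular triple*. Since (3) is homogeneous in $\alpha$ and in $u$, both vectors may be normalized as convenient.

**2.2. Necessity of the Rank Condition.** Guddat, Jongen, and Rückmann (Ref. 12) showed that the topological stability of a compact feasible set characterizes a constraint qualification. The next theorem is in the same spirit. However, $F$ cannot be perturbed freely here, since its first block must remain a gradient in $x$ and linear in $\alpha$.

**Theorem 2.2.** Let $f,h\in C^2$ and $p\in M(f)$. The following statements are equivalent.

(i) The rank condition holds at $p$.

(ii) There are an open neighborhood $U$ of $p$ and $\varepsilon>0$ such that $M(f+P)\cap U$ is a nonempty $(k-1)$-dimensional $C^1$-manifold whenever $\|P\|_{C^2}<\varepsilon$.

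(iii) There are an open neighborhood $U$ of $p$ and $\varepsilon>0$ such that $M(f+P)\cap U$ is empty or a $(k-1)$-dimensional topological manifold whenever $\|P\|_{C^2}<\varepsilon$.

**Proof.** Under (i), the Jacobian keeps its full rank near $p$ for all small $P$. The implicit function theorem, with $P$ as a parameter, provides a zero near $p$. This gives (ii), and (ii) implies (iii).

Now let (i) fail. Translate the chart so that $p=(x^*,\lambda^*,\alpha^*)$ corresponds to a singular triple $(0,\alpha^*,u)$. We construct arbitrarily small $P$ for which $p\in M(f+P)$ and $M(f+P)$ is not a $(k-1)$-manifold at $p$.

*Step 1.* Let $\pi$ be a polynomial mapping with $\pi(0)=\varphi(0)$, $\pi'(0)=\varphi'(0)$, and $|\pi''(0)-\varphi''(0)|\le\varepsilon'$. Let $\chi$ be a smooth cutoff function equal to $1$ near $0$, and put

$$
P(x):=\chi\big((x-x^*)/\rho\big)\,(\pi-\varphi)(\xi),
$$

where $\xi$ denotes the chart coordinates of $x$. By Taylor's formula, $\|P\|_{C^2}\le C\varepsilon'+o(1)$ as $\rho\to0$, with $C$ depending only on $\chi$ and the dimensions. Moreover, $p\in M(f+P)$ and $(f+P)\circ\psi=\pi$ near $0$. So it suffices to find such a $\pi$, with arbitrarily small $\varepsilon'$, for which (2) is not a $(k-1)$-manifold at $(0,\alpha^*)$.

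*Step 2.* Choose orthonormal coordinates $\xi=(t,w)\in\mathbb R\times\mathbb R^{d-1}$ in which $u=(1,0)$. Put

$$
G:=\varphi'(0),\qquad H_i:=\varphi_i''(0),\qquad H_\alpha:=\sum_i\alpha_iH_i .
$$

Then $Gu=0$ and $H_{\alpha^*}=\operatorname{diag}(0,B)$. We make two arbitrarily small changes of the $H_i$ which preserve this form.

First, adding the same multiple of $\operatorname{diag}(0,I)$ to all $H_i$ makes $B$ invertible. Second, as $k\ge2$, we can arrange that the numbers $u^TH_iu$ are not all zero, while their $\alpha^*$-weighted mean remains zero. They are then not all equal. Hence, $u^TH_vu\ne0$ for some $v$ in $T:=\{v\mid\sum_iv_i=0\}$.

With a constant $K$ to be chosen, and with $G_i$ denoting the rows of $G$, define

$$
\pi_i(\xi):=\varphi_i(0)+G_i\xi+\tfrac12\xi^TH_i\xi+K\big(t^3/3+t|w|^2\big).
$$

Since $B$ is invertible, the equation $\partial_w(\alpha^T\pi)=0$ has a unique smooth local solution $w=w(t,\alpha)$. Its differential at $(0,\alpha^*)$ is $W\,d\alpha$, where $W:=-B^{-1}G_w^T$ and $G_w$ consists of the last $d-1$ columns of $G$. The remaining equation is

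$$
\Phi(t,\alpha):=u^TH_{\alpha-\alpha^*}\binom{t}{w(t,\alpha)}+K\big(t^2+|w(t,\alpha)|^2\big)=0.
$$

As $Gu=0$, the kernel of $W$ on $T$ is $T_0:=\{v\in T\mid v^TG=0\}$. Write $T=T_0\oplus T_1$ and, accordingly, $\alpha=\alpha^*+v+\nu$. The Taylor expansion of $\Phi$ begins with the quadratic form

$$
u^TH_{v+\nu}\binom{t}{W\nu}+K\big(t^2+|W\nu|^2\big).\tag{4}
$$

Fix $K$ so large that (4) is positive definite on the subspace $v=0$.

The Morse lemma with parameters (Ref. 13, Appendix C.6) provides local coordinates $(a,v)\in\mathbb R^\sigma\times T_0$, where $\sigma:=1+\dim T_1$, in which

$$
\Phi=|a|^2-N(v),\qquad N(0)=0.
$$

Here, $-N(v)$ is the local minimum of $\Phi$ with respect to $(t,\nu)$. For small $v\in T_0$, the pair $(0,\alpha^*+v)$ belongs to (2), so that $\Phi(0,\alpha^*+v)=0$. Therefore, $N\ge0$.

*Step 3.* Let $V$ be a small open ball about $0$ in $T_0$; its dimension is $k-\sigma$. A neighborhood of $p$ in $M(f+P)$ is homeomorphic to

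$$
Z:=\{(a,v)\mid v\in V,\ |a|^2=N(v)\}.
$$

The projection $(Z,Z\setminus\{0\})\to(V,V\setminus\{0\})$ has the continuous section $j(v):=(\sqrt{N(v)}\,e_1,v)$. Hence, the local homology of $Z$ at $0$ is nonzero in degree $k-\sigma$. If $Z$ is a $(k-1)$-manifold at $0$, this forces $\sigma=1$.

If $\sigma=1$, then $T_0=T$, and (4) equals $t\,u^TH_vu+Kt^2$, which takes negative values. Thus, $N(v)>0$ for some $v$ arbitrarily close to $0$. The corresponding points $(-\sqrt{N(v)},v)\in Z$ are not in $j(V)$. So $j$ is a continuous injection of a $(k-1)$-ball whose image is not a neighborhood of $0$ in $Z$. By invariance of domain, $Z$ is not a $(k-1)$-manifold at $0$. □

**2.3. Rank Condition for Almost All Perturbations.** We need the following form of Sard's theorem. The critical values of a mapping from an open subset of $\mathbb R^N$ to $\mathbb R^{N'}$ form a null set in either of two cases:

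- $N\le N'$ and the mapping is $C^1$ (Ref. 14);
- $N>N'$ and the mapping is $C^{N-N',1}$ (Ref. 11).

**Theorem 2.3.** Let $s$ and $\theta_s$ be given by (1). In each of the following cases, the rank condition holds at every point of $M(f+P)$. In particular, this set is empty or a $(k-1)$-dimensional $C^1$-manifold.

(a) Either $s\le1$ and $f,h\in C^2$, or $s\ge2$ and $f,h\in C^{s,1}$; and $P$ is a linear mapping outside a Lebesgue null set.

(b) $s\ge2$ and $f,h\in C^{2,\theta}$ with $\theta_s<\theta\leq 1$; and $P$ is a polynomial mapping of degree at most two outside a Lebesgue null set.

In (b), it suffices that $f''$ and $h''$ have modulus of continuity $o(\delta^{\theta_s})$ on each compact set.

**Proof.** It is enough to consider one chart. The set of those $P$ which admit a singular triple is a projection of a $\sigma$-compact set, hence measurable. Split $P$ into the monomials involving only $\xi$ and the rest. By Fubini's theorem, we may fix the rest and absorb it into $\varphi$, which retains the assumed smoothness. Thus, we study $\varphi_P:=\varphi+P$, where $P$ is a polynomial in $\xi$.

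(a) Let $P(\xi)=A\xi$. A measurable set is null if it meets every translate of some linear subspace in a null subset of that translate.

Suppose that $s=k$. Fix $A_0$, and let $A=A_0+\mathbf 1a^T$, where $\mathbf 1=(1,\dots,1)^T$ and $a\in\mathbb R^d$. Consider

$$
\Gamma(\xi,\alpha):=(\varphi'(\xi)+A_0)^T\alpha,\qquad \sum_i\alpha_i=1.
$$

At a singular triple of $\varphi_P$, we have $\Gamma=-a$, and $u$ is orthogonal to the range of $\Gamma'$. The mapping $\Gamma$ is $C^{k-1,1}$ and lowers the dimension by $k-1$. Hence, such vectors $a$ form a null set.

Suppose that $s=2d-k$. For each $j$, consider the singular triples with $u_j=1$. Let $A=A_0+be_j^T$ with $b\in\mathbb R^k$, and put

$$
\Gamma(\xi,u):=(\varphi'(\xi)+A_0)u,\qquad u_j=1.
$$

At such a triple, $\Gamma=-b$, and $\alpha$ is orthogonal to the range of $\Gamma'$. This mapping goes from dimension $2d-1$ to dimension $k$, and the difference is $s-1$. Again, the theorem quoted above applies.

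(b) Fix a compact cube $Q\subset D$ and a ball $\mathcal B$ of polynomials. Put

$$
\omega=\omega(\delta):=\delta+\sup\{|\varphi''(\xi)-\varphi''(\xi')|\ :\ \xi,\xi'\in Q,\ |\xi-\xi'|\le\delta\}.
$$

Then $\omega\ge\delta$ and $\omega=o(\delta^{\theta_s})$, and $\omega$ is also a modulus of continuity of each $\varphi_P''$. All constants below are independent of $\delta$ and of $P\in\mathcal B$.

Let $(a,b)$ be either $(\delta,\omega)$ or $(\omega,\delta)$. Choose a $\delta$-net in $Q$, an $a$-net in the unit sphere of $\mathbb R^k$, and a $b$-net in the unit sphere of $\mathbb R^d$. The number of triples of net points can be taken to be

$$
O\big(\delta^{-d}a^{1-k}b^{1-d}\big).\tag{5}
$$

Let $(\xi,\alpha,u)$ be a singular triple of $\varphi_P$ with $\xi\in Q$ and $|\alpha|=|u|=1$. Let $(c,\alpha_0,u_0)$ be a nearest triple of net points. Put $G:=\varphi_P'(c)$ and $H:=\varphi_P''(c)$. From (3),

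$$
\alpha^TG=O(\delta),\qquad Gu=O(\delta),\qquad H_\alpha u=O(\omega).
$$

One entry of $G$ obeys a stronger bound. By Taylor's formula at $\xi$ and (3),

$$
\alpha^TGu=\alpha^T\varphi_P'(\xi)u+(c-\xi)^T\varphi''_{P,\alpha}(\xi)u+O(\delta\omega)=O(\delta\omega).
$$

This bound survives the passage to the net, because $ab=\delta\omega$ and

$$
\alpha_0^TGu_0=\alpha^TGu+(\alpha_0-\alpha)^TGu+\alpha^TG(u_0-u)+(\alpha_0-\alpha)^TG(u_0-u).
$$

Altogether,

$$
\alpha_0^TGu_0=O(\delta\omega),\quad \alpha_0^TG=O(a),\quad Gu_0=O(b),\quad H_{\alpha_0}u_0=O(\omega).\tag{6}
$$

For fixed $c$, the mapping $P\mapsto(\varphi_P(c),G,H)$ is an affine bijection whose Jacobian does not depend on $c$. It sends $\mathcal B$ into a fixed bounded set. Use orthonormal bases which begin with $\alpha_0$ and $u_0$. Then (6) restricts distinct coordinates: the corner entry of $G$, the other $d-1$ entries of its first row, the other $k-1$ entries of its first column, and the $d$ entries of the first column of $H_{\alpha_0}$. So the polynomials in $\mathcal B$ which satisfy (6) have measure

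$$
O\big(\delta\omega\cdot a^{d-1}b^{k-1}\omega^d\big).
$$

Multiplying by (5), we find that the polynomials in $\mathcal B$ with a singular triple over $Q$ have measure

$$
O\big(\delta^{1-d}\omega^{d+1}(a/b)^{d-k}\big).
$$

Take $(a,b)=(\delta,\omega)$ if $d\ge k$, and $(a,b)=(\omega,\delta)$ otherwise. In both cases, the bound becomes

$$
O\big(\delta^{1-s}\omega^{s+1}\big)=O\big((\omega/\delta^{\theta_s})^{s+1}\big),
$$

which tends to $0$ with $\delta$. Countably many choices of $Q$ and $\mathcal B$ complete the proof. □

**Remark 2.1.** The argument also bounds the chance of a near failure, which is what a numerical rank test detects. Let $\varphi\in C^{2,\theta}$ with $0<\theta\le1$. Consider those $P\in\mathcal B$ for which some $\xi\in Q$ and unit vectors $\alpha,u$ satisfy the first equation of (3) exactly and the other two up to an error $\tau$. Take $\delta=\tau^{1/\theta}$, $\omega=C\tau$, and $(a,b)=(\delta,\omega)$. The estimate of $Gu$ weakens to $O(\omega)$, but (6) still follows. Hence, these $P$ have measure $O(\tau^{k+1-(k-1)/\theta})$.

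## 3. Optimality of the Smoothness Assumptions

**3.1. Strategy.** Below either threshold of Theorem 2.3, even the topological manifold property can be lost.

**Theorem 3.1.** Let $n,m,k$ be such that $s\ge2$, and let $h(x)=(x_{d+1},\dots,x_n)$.

(a) For every $\theta\in(0,1)$, there are $f\in C^{s,\theta}$ and $\varepsilon>0$ such that $M(f+P)$ is not a topological manifold for any linear $P$ of norm at most $\varepsilon$.

(b) For every $\theta\in(0,\theta_s)$, there are $f\in C^{2,\theta}$ and $\varepsilon>0$ such that $M(f+P)$ is not a topological manifold for any $P\in C^{2,\theta}$ whose $C^{2,\theta}$ norm on $[-2,2]^n$ is at most $\varepsilon$.

The proof reduces $F=0$ to one scalar equation involving a function of $s$ variables. We arrange that this function changes sign in the following way.

**Definition 3.1.** An *island* of a continuous function $\gamma$ is a closed ball such that $\gamma>0$ at its center and $\gamma<0$ on its boundary. Islands *accumulate* at $y^*$ if every neighborhood of $y^*$ contains one. In that case, $\gamma(y^*)=0$.

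Nested constructions of functions with many critical values go back to Whitney (Ref. 15). Buczolich (Ref. 16) constructed a $C^1$ function of two variables with a large set of tangent planes, which is related to part (b) below. To gain robustness, we use a family of functions that reproduces itself under rescaling. This device is familiar from the blenders of Bonatti and Díaz (Ref. 17).

**3.2. Accumulation of Islands.** Put $Q:=[-1,1]^s$, and write $\partial_s:=\partial/\partial y_s$.

**Lemma 3.1.** Let $s\ge2$.

(a) If $0<\theta<1$, there is a function $g\in C^{s,\theta}(\mathbb R^s)$, supported in $Q$, with the following property. For all $(v,c)$ close to $(e_s,0)$, the islands of $v^T\nabla g+c$ accumulate at an interior point of $Q$.

(b) If $0<\theta<\theta_s$, there is a function $g\in C^{2,\theta}(\mathbb R^s)$, supported in $Q$, with the following property. For all $w$ of sufficiently small $C^{1,\theta}(Q)$ norm, the islands of $\partial_sg+w$ accumulate at an interior point of $Q$.

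**Proof.** Put $r:=s+\theta$ in case (a) and $r:=2+\theta$ in case (b). Let $\eta>0$ be small. Enumerate the points of $4\eta\mathbb Z^s\cap[-\frac14,\frac14]^s$ as $q_1,\dots,q_N$, running back and forth through the grid, so that

$$
|q_{i+1}-q_i|=4\eta,\qquad N\ge(16\eta)^{-s}.
$$

The cubes $Q_i:=q_i+\eta Q$ are disjoint and lie in $[-\frac12,\frac12]^s$. Fix a closed ball $B$ in the interior of $Q$ which does not meet $[-\frac12,\frac12]^s$.

Affine functions $\ell_1,\dots,\ell_N$ will be specified below; in case (a), they are constants. Choose a smooth function $g_0$, with compact support in the interior of $Q$, such that:

- $\partial_sg_0=-\ell_i$ on $Q_i$, and in case (a), more precisely, $g_0=-\ell_iy_s$ on $Q_i$;
- $\partial_sg_0=s+3$ at the center of $B$, and $\partial_sg_0=-(s+3)$ on its boundary.

This is possible, since it amounts to prescribing polynomials on disjoint compact sets. Define

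$$
g_{j+1}(y):=\eta^r\sum_{i=1}^Ng_j\big((y-q_i)/\eta\big),\qquad g:=\sum_{j\ge0}g_j .
$$

The terms of the first sum have disjoint supports, so that $\|D^\nu g_j\|_\infty\le C_\nu\eta^{j(r-\nu)}$ for every order $\nu$. For $\nu=\lfloor r\rfloor$, it follows that

$$
|D^\nu g(y)-D^\nu g(y')|\le C\sum_j\min\{\eta^{j\theta},\ \eta^{j(\theta-1)}|y-y'|\}\le C'|y-y'|^\theta .
$$

Hence, $g$ has the required smoothness. Moreover, $g=g_0$ near $B$, and

$$
g(q_i+\eta y)=g_0(q_i+\eta y)+\eta^rg(y),\qquad y\in Q.\tag{7}
$$

In each case, we exhibit a family $\mathcal F$ of functions on $Q$ with two properties:

(F1) $B$ is an island of every $\gamma\in\mathcal F$.

(F2) For every $\gamma\in\mathcal F$, there is an $i$ such that $y\mapsto\eta^{1-r}\gamma(q_i+\eta y)$ belongs to $\mathcal F$.

Iterating (F2) yields nested cubes of side $2\eta^j$. By (F1), each of them contains an island of $\gamma$. Thus, the islands accumulate at the common point of the cubes.

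(a) Since $r-1<s$, for small $\eta$ we can choose the constants $\ell_i$ so that every $c\in[-1,1]$ is within $\eta^{r-1}$ of one of them. Dividing by $v_s$, we may assume that $v_s=1$. For a fixed $v$ close to $e_s$, let $\mathcal F$ consist of the functions $v^T\nabla g+c$ with $|c|\le1$. Property (F1) follows from the choice of $g_0$ on $B$. By (7), the rescaling in (F2) replaces $c$ by $\eta^{1-r}(c-\ell_i)$, so (F2) holds as well.

(b) Choose an $(\eta^\theta/16)$-net with $O(\eta^{-s\theta})$ points in the closed unit ball of $\mathbb R^s$. To each net point $\beta$, assign its own block of $\lceil16\eta^{-1-\theta}\rceil+1$ consecutive indices. For small $\eta$, there are enough indices, because

$$
s\theta+1+\theta<s\iff\theta<\theta_s .
$$

Within the block of $\beta$, put $\ell_i(y):=a_i+\beta^Ty$, where $a_i$ increases from $-2$ to $2$ in steps of at most $\eta^{1+\theta}/4$. For unused indices, put $\ell_i:=0$.

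Let $\kappa:=\eta^{1+\theta}/(2s)$. Let $\mathcal W$ be the set of all $w\in C^{1,\theta}(Q)$ with

$$
|w(0)|\le1,\qquad|\nabla w(0)|\le1,\qquad|\nabla w(y)-\nabla w(y')|\le\kappa|y-y'|^\theta .
$$

This set is a neighborhood of $0$ in $C^{1,\theta}(Q)$. Put $\mathcal F:=\partial_sg+\mathcal W$. As $|w|<s+3$ on $Q$ for $w\in\mathcal W$, property (F1) holds.

By (7), the rescaling in (F2) replaces $w$ by

$$
w_i(y):=\eta^{-1-\theta}(w-\ell_i)(q_i+\eta y).
$$

It does not increase the Hölder constant of the gradient. To select $i$, put $a:=w(0)$ and $b:=\nabla w(0)$, and take a net point $\beta$ with $|b-\beta|\le\eta^\theta/16$. Along its block, consider

$$
t_i:=a-a_i+(b-\beta)^Tq_i .
$$

For small $\eta$, the first of these numbers is nonnegative and the last one is nonpositive. Since consecutive centers are neighbors,

$$
|t_{i+1}-t_i|\le\eta^{1+\theta}/4+4\eta\cdot\eta^\theta/16=\eta^{1+\theta}/2 .
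$$

Hence, $|t_i|\le\eta^{1+\theta}/2$ for some $i$ in the block. Both $|w(q_i)-a-b^Tq_i|$ and $|\nabla w(q_i)-b|$ are at most $\kappa s=\eta^{1+\theta}/2$. Consequently,

$$
|w_i(0)|\le\tfrac12+\tfrac12=1,\qquad|\nabla w_i(0)|\le\tfrac1{16}+\tfrac\eta2\le1 .
$$

Thus, $w_i\in\mathcal W$, which proves (F2). □

Islands destroy the manifold property even after a split quadratic form has been added. This will be needed when $k>d$.

**Lemma 3.2.** Let the islands of a continuous function $\gamma$ accumulate at $y^*\in\mathbb R^s$, where $s\geq2$, and let $l\ge0$. Then, no neighborhood of $(y^*,0,0)$ in

$$
Z:=\{(y,z,\mu)\in\mathbb R^s\times\mathbb R^l\times\mathbb R^l\mid\gamma(y)+\mu^Tz=0\}
$$

is contractible. In particular, $Z$ is not a topological manifold at this point.

**Proof.** With $z=a+b$ and $\mu=a-b$, the equation becomes $|b|^2=\gamma(y)+|a|^2$. Let $B$ be an island with center $y_0$, and put

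$$
K:=\{(y,b)\mid y\in B,\ |b|^2\le\gamma(y)\}.
$$

This compact set contains $(y_0,0)$ in its interior. Since $\gamma<0$ on $\partial B$, we have $|b|^2=\gamma(y)$ on $\partial K$. Hence,

$$
C:=\{(y,a,b)\mid a=0,\ (y,b)\in\partial K\}\subset Z .
$$

As $\gamma(y^*)=0$, a suitable choice of $B$ places $C$ in any given neighborhood of $(y^*,0,0)$.

Since $\gamma(y_0)>0$, the projection $(y,a,b)\mapsto(y,b)$ maps $Z$ into $\mathbb R^{s+l}\setminus\{(y_0,0)\}$. A contraction of $C$ in $Z$ would therefore contract $\partial K$ in this punctured space. This contradicts Borsuk's theorem (Ref. 18, Chapter XVII): a compact set which separates a point from infinity cannot be contracted in the complement of that point. □

**3.3. Construction of the Problems.** We now turn the functions of Lemma 3.1 into objectives.

**Proof of Theorem 3.1.** We let $f$ depend only on the first $d$ variables and restrict $P$ to $R$. Thus, we may assume that $m=0$. Put $l:=d-s=|d-k|$, and write $x=(y,z)\in\mathbb R^s\times\mathbb R^l$.

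Take $g$ from the corresponding part of Lemma 3.1. Multiplication of $g$ by a positive constant preserves the conclusion of that lemma, so we may assume that $|\nabla g|\le1/2$. Define a mapping $f^0$ with $k$ components as follows:

$$
\begin{aligned}
&\text{Case I, } d\ge k: &&f^0:=\big(y_1,\dots,y_{s-1},\ g(y)+\tfrac12|z|^2\big),\\
&\text{Case II, } d<k: &&f^0:=\big(y_1,\dots,y_{s-1},\ z_1-y_s,\dots,z_l-y_s,\ \tfrac12z_1^2,\dots,\tfrac12z_l^2,\ g(y)\big).
\end{aligned}
$$

The objectives are

$$
f_i:=f^0_i\quad(i<k),\qquad f_k:=f_k^0-\sum_{i<k}f_i^0 .
$$

*Step 1.* Write $f=Sf^0$, where $S$ is an invertible matrix, and put $\varphi:=f^0+S^{-1}P$. A weight vector $\beta$ for $f+P$ corresponds to the vector $\alpha$ for $\varphi$ with $\alpha_i=\beta_i-\beta_k$ for $i<k$ and $\alpha_k=\beta_k$. After normalization, $M(f+P)$ is therefore homeomorphic to

$$
\{(x,\alpha)\mid\alpha^T\varphi'(x)=0,\ \alpha_k=1,\ \alpha_i>-1\text{ for }i<k\}.\tag{8}
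$$

We work on $[-2,2]^d$. Unless stated otherwise, $O(\varepsilon)$ denotes a function whose $C^{1,\theta}$ norm is at most $C\varepsilon$, where $C$ may depend on $g$ but not on $P$. Note that $g\in C^{2,\theta}$ in both parts of the theorem.

*Step 2.* Put $\nu:=s-1$ in Case I and $\nu:=d-1$ in Case II. The first $\nu$ components of $f^0$ are linear, and their Jacobian contains an identity matrix of order $\nu$. By Cramer's rule, for small $\varepsilon$, the common kernel of $\varphi_1',\dots,\varphi_\nu'$ has the following basis of vector fields.

- In Case I, the fields are $V_0=\partial/\partial y_s+\cdots$ and $V_j=\partial/\partial z_j+\cdots$ for $1\le j\le l$. The omitted terms are combinations of $\partial/\partial y_1,\dots,\partial/\partial y_{s-1}$ with coefficients $O(\varepsilon)$.
- In Case II, there is the single field $V_0=\partial/\partial y_s+\sum_j\partial/\partial z_j+O(\varepsilon)$.

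If $P$ is linear, these fields are constant. Put $\tilde z_j:=V_j\varphi_k$ in Case I and $\tilde z_j:=V_0\varphi_{\nu+j}$ in Case II. In both cases,

$$
\tilde z=z+O(\varepsilon),\qquad V_0\varphi_k=\partial_sg(y)+E,\qquad E=O(\varepsilon).
$$

A covector is a combination of $\varphi_1',\dots,\varphi_\nu'$ if and only if it annihilates the basis fields. Hence, the equations in (8) determine $\alpha_1,\dots,\alpha_\nu$ continuously from the other variables, and they reduce to

$$
\begin{aligned}
&\text{Case I:}&&\tilde z=0,\quad\partial_sg+E=0,\\
&\text{Case II:}&&\partial_sg+E+\mu^T\tilde z=0,\qquad\mu:=(\alpha_{\nu+1},\dots,\alpha_{k-1}).
\end{aligned}\tag{9}
$$

*Step 3.* For $y\in[-2,2]^s$ and $\tilde z\in[-1,1]^l$, the contraction principle determines $z$ uniquely. Implicit differentiation gives $z=\tilde z+O(\varepsilon)$ as a function of $(y,\tilde z)$. Thus, $(y,\tilde z)$ are local coordinates, and $E=O(\varepsilon)$ in these coordinates too. Write

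$$
E(y,\tilde z)=w(y)+\tilde z^T\rho(y,\tilde z),
$$

$$
w(y):=E(y,0),\qquad\rho(y,\tilde z):=\int_0^1\nabla_{\tilde z}E(y,t\tilde z)\,dt .
$$

Then $w=O(\varepsilon)$, and $\rho$ is continuous and bounded by $C\varepsilon$. Put $\gamma:=\partial_sg+w$. In Case II, replace $\mu$ by $\tilde\mu:=\mu+\rho(y,\tilde z)$, which is a homeomorphic change of variables. Now (9) reads

$$
\text{Case I:}\quad\tilde z=0,\ \ \gamma(y)=0;\qquad\qquad\text{Case II:}\quad\gamma(y)+\tilde\mu^T\tilde z=0 .
$$

If $P$ is linear, then $V_0\varphi_k$ does not depend on $z$. In that case, $\gamma=v^T\nabla g+c$, where $(v,c)$ is within $C\varepsilon$ of $(e_s,0)$.

For small $\varepsilon$, Lemma 3.1 provides a point $y^*\in Q$ at which the islands of $\gamma$ accumulate. Consider the solution with $y=y^*$, $\tilde z=0$, and, in Case II, $\tilde\mu=0$. Its weight vector is within $C\varepsilon$ of

$$
\big(-\partial_1g(y^*),\dots,-\partial_{s-1}g(y^*),0,\dots,0,1\big),
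$$

so the strict inequalities in (8) hold nearby. By Lemma 3.2, applied with $l=0$ in Case I, the set (8) is not a topological manifold at this point. □

## 4. Examples

**Example 4.1. Unstable Manifold Property.** Let $n=1$, $m=0$, and $f_1=f_2=x^4$. Then

$$
M(f)=\{x=0,\ \alpha_1+\alpha_2=1,\ \alpha_i>0\}
$$

is a smooth curve, although the first row of $F'$ vanishes at each of its points. Hence, the rank condition is not necessary for a single problem.

Now let $P=(\varepsilon x^2,-\varepsilon x^2)$ near $0$, with $\varepsilon\ne0$. The candidate equation becomes

$$
x\big(2x^2+\varepsilon(\alpha_1-\alpha_2)\big)=0 .
$$

It describes a line and a parabola which cross at $x=0$, $\alpha=(1/2,1/2)$. This is the instability predicted by Theorem 2.2.

**Example 4.2. Values of the Thresholds.** Theorems 2.3 and 3.1 give the following values.

| Objectives $k$ | Dimension $d$ | $s$ | Class for linear perturbations | Critical exponent for quadratic perturbations |
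|---|---|---|---|---|
| 2 | $\ge2$ | 2 | $C^{2,1}$ | $1/3$ |
| 3 | $\ge3$ | 3 | $C^{3,1}$ | $1/2$ |
| 10 | $\ge10$ | 10 | $C^{10,1}$ | $9/11$ |
| 10 | 6 | 2 | $C^{2,1}$ | $1/3$ |
| 10 | $\le5$ | $\le0$ | $C^2$ | $C^2$ suffices |

For data of class $C^{2,1}$, almost every quadratic perturbation secures the rank condition, whatever the number of objectives. Linear perturbations do so throughout this class if and only if $s\le2$. For the class $C^2$ of Ref. 1, there are problems with two objectives and two variables whose candidate sets fail to be manifolds under every sufficiently small perturbation from any fixed finite-dimensional space of smooth mappings.

## References

1. HILLERMEIER, C., *Generalized Homotopy Approach to Multiobjective Optimization*, Journal of Optimization Theory and Applications, Vol. 110, pp. 557–583, 2001.
2. KUHN, H., and TUCKER, A., *Nonlinear Programming*, Proceedings of the 2nd Berkeley Symposium on Mathematical Statistics and Probability, pp. 481–492, 1951.
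3. SMALE, S., *Global Analysis and Economics I: Pareto Optimum and a Generalization of Morse Theory*, Dynamical Systems, Edited by M. M. Peixoto, Academic Press, New York, pp. 531–544, 1973.
4. DE MELO, W., *On the Structure of the Pareto Set of Generic Mappings*, Boletim da Sociedade Brasileira de Matemática, Vol. 7, pp. 121–126, 1976.
5. KOJIMA, M., and HIRABAYASHI, R., *Continuous Deformation of Nonlinear Programs*, Mathematical Programming Study, Vol. 21, pp. 150–198, 1984.
6. GEBKEN, B., PEITZ, S., and DELLNITZ, M., *On the Hierarchical Structure of Pareto Critical Sets*, Journal of Global Optimization, Vol. 73, pp. 891–913, 2019.
7. HAMADA, N., HAYANO, K., ICHIKI, S., KABATA, Y., and TERAMOTO, H., *Topology of Pareto Sets of Strongly Convex Problems*, arXiv:1904.03615, 2019.
8. ICHIKI, S., *Transversality Theorems on Generic Linearly Perturbed Mappings*, arXiv:1806.04839, 2018.
9. ICHIKI, S., *A Refined Transversality Theorem on Linear Perturbations and Its Applications*, arXiv:2101.00854, 2021.
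10. HUNT, B. R., SAUER, T., and YORKE, J. A., *Prevalence: A Translation-Invariant "Almost Every" on Infinite-Dimensional Spaces*, Bulletin of the American Mathematical Society, Vol. 27, pp. 217–238, 1992.
11. BATES, S. M., *Toward a Precise Smoothness Hypothesis in Sard's Theorem*, Proceedings of the American Mathematical Society, Vol. 117, pp. 279–283, 1993.
12. GUDDAT, J., JONGEN, H. T., and RÜCKMANN, J., *On Stability and Stationary Points in Nonlinear Optimization*, Journal of the Australian Mathematical Society, Series B, Vol. 28, pp. 36–56, 1986.
13. HÖRMANDER, L., *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.
14. SARD, A., *The Measure of the Critical Values of Differentiable Maps*, Bulletin of the American Mathematical Society, Vol. 48, pp. 883–890, 1942.
15. WHITNEY, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.
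16. BUCZOLICH, Z., *Functions of Two Variables with Large Tangent Plane Sets*, Journal of Mathematical Analysis and Applications, Vol. 220, pp. 562–570, 1998.
17. BONATTI, C., and DÍAZ, L. J., *Persistent Nonhyperbolic Transitive Diffeomorphisms*, Annals of Mathematics, Vol. 143, pp. 357–396, 1996.
18. DUGUNDJI, J., *Topology*, Allyn and Bacon, Boston, 1966.
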